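\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KT}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\ran}{ran}

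\title{Linear convergence of every convergent homogeneous splitting method
under metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For inclusions involving a sum of maximal monotone operators, linear convergence under metric
subregularity is usually derived from a descent inequality for the algorithm at hand. We show that
no such inequality is needed. We consider all homogeneous splitting methods: they store finitely many
vectors, and their update rule is closed, commutes with translations and rescalings of the problem,
and leaves solutions fixed. The rule may be nonlinear, multivalued, or drawn at random from a finite
list. Suppose that such a method drives its residual to zero, almost surely, on every solvable
problem of a class that is closed under translations, rescalings and limits. Then it converges
linearly, uniformly near a solution, if and only if the Kuhn--Tucker operator is metrically subregular
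there, and the rate depends on the problem only through the modulus $\kappa$. When all operators but
one are Lipschitz, the condition is the metric subregularity of their sum. The dependence on $\kappa$
can be arbitrarily bad. For convex minimization with one nonsmooth term, however, the worst-case rate
is $1-\Theta(1/\kappa)$ for every deterministic homogeneous method that is minimizing on all problems,
including those without a minimizer.
\end{abstract}

\section{Introduction}\label{sec1}

Let $\Z$ be a real Hilbert space and let $\A_1,\dots,\A_n\!:\Z\rightrightarrows\Z$ be maximal monotone.
This paper is about the composite inclusion
\begin{equation}\label{inclusion}
 0\in\F z\quad\ {\rm with}\ \ \F:=\A_1+\cdots+\A_n .
\end{equation}
Variational inequalities and the optimality systems of structured convex programs have this form.
A basic instance is
\begin{equation}\label{convex}
 \min_{z\in\Z}\ \Phi(z):=f_1(z)+\cdots+f_n(z),
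\end{equation}
where $f_1$ is proper, closed and convex, and $f_2,\dots,f_n$ are convex with Lipschitz gradients.

\medskip

Splitting methods solve \eqref{inclusion} by using the resolvents
$\J_{\gamma\A_i}=(\I+\gamma\A_i)^{-1}$, or the values $\A_iz$, one operator at a time.
Shen and Pan \cite{SP15} studied four of them: the generalized proximal point algorithm (PPA),
forward-backward splitting (FBS), Douglas--Rachford splitting (DRS) and Davis--Yin splitting.
They found that, when all operators but one are Lipschitz, a single condition on the problem makes all
four converge linearly, namely the metric subregularity of $\F$. Results of this kind are known for the
classical PPA \cite{Lev09}, for averaged operators \cite{BNP15,LFP16}, for Fej\'er monotone sequences
\cite{KLN19}, for descent methods \cite{LT93,DL18} and for several randomized methods \cite{HLS19,AFC22}.
Recent work treats warped and preconditioned resolvent iterations \cite{MR26,Alc26} and primal-dual
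methods for conic programs \cite{DLY26,Jiang26}. Subregularity is also known to be necessary in several
of these settings \cite{LTT20,HLS19,AZ25,Jiang26}. The sufficiency proofs start from a quantitative
property of the algorithm, such as averagedness or sufficient decrease. Frameworks for whole families of
methods \cite{MBG22,UBTG23,ACGN25} likewise work with averagedness or a Lyapunov inequality. It is natural
to ask whether the conclusion of \cite{SP15} depends on such a property at all.

\medskip

Our main result is that it does not. We define a class of \emph{homogeneous} methods by qualitative
conditions only (Definition \ref{def-method}): finite memory, a closed update rule, invariance under
translations and rescalings, and stationarity at solutions. Repeated evaluations, inertial terms,
adaptive steps from a compact range, relative errors and finite randomization are allowed. We assume that
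the residual of the method tends to zero on every solvable problem of a closed class, and we prove the
following.
\begin{description}
\item[(i)] The method converges linearly near every solution at which the Kuhn--Tucker operator is
metrically subregular. The rate depends only on the method, the class and the modulus $\kappa$. It is
independent of the dimension if the hypotheses hold in all Hilbert spaces (Theorem \ref{thm-main}).
\item[(ii)] Subregularity is also necessary for locally uniform linear convergence. Hence all convergent
homogeneous methods for a class have this property on exactly the same problems
(Theorem \ref{thm-iff}).
\item[(iii)] For \eqref{convex}, suppose that the method is deterministic and is minimizing even when no
minimizer exists. Then its worst-case rate is $1-\Theta(1/\kappa)$, the same order as that of FBS
(Theorems \ref{thm-convex} and \ref{thm-lower}). For general monotone inclusions, no bound in terms of
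$\kappa$ holds for all methods (Proposition \ref{prop-slow}).
\end{description}
The proofs magnify the problem around the current iterate and apply the convergence hypothesis to a limit
problem. For this reason the constants are not explicit, unlike those in \cite{SP15}.

\medskip

Several ideas come from elsewhere. Describing an algorithm by a closed set-valued map is due to Zangwill
\cite{Zan69}, and Gram matrices are used for this purpose in performance estimation \cite{DT14}. That
pointwise decay of a linear system over a compact set is uniformly exponential is Fenichel's uniformity
lemma \cite{Fen71}. Our random version combines a theorem of Kesten \cite{Kes75} with the averaging
argument behind semi-uniform ergodic theorems \cite{SS00}. Ultraproducts are a known way to obtain uniform
bounds from convergence theorems \cite{AI13}.

\section{Preliminaries}\label{sec2}

A \emph{problem} is a tuple $\A=(\A_1,\dots,\A_n)$ of maximal monotone operators. We put
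\[
 \Sp:=\Big\{s=(z,u_1,\dots,u_n)\in\Z^{n+1}\ \Big|\ \sum_iu_i=0\Big\},\qquad
 r_\A(s):=\sum_i\dist\big((z,u_i),\gph\A_i\big).
\]
The closed set $\Sol\A:=\{s\in\Sp\mid r_\A(s)=0\}$ consists of the primal-dual solutions of
\eqref{inclusion}. It is the zero set of the Kuhn--Tucker operator
\[
 \KT s:=(\A_1z-u_1)\times(\A_2^{-1}u_2-z)\times\cdots\times(\A_n^{-1}u_n-z),\qquad s\in\Sp .
\]

\begin{definition}\label{def-reg}
An operator $\mathcal T$ is metrically subregular at a zero $x^*$ with constant $\kappa$ if
$\dist(x,\mathcal T^{-1}(0))\le\kappa\dist(0,\mathcal Tx)$ for all $x$ near $x^*$.
For $\delta\in(0,\infty]$, a problem $\A$ is $(\kappa,\delta)$-regular at $s^*\in\Sol\A$ if
\[
 \dist(s,\Sol\A)\le\kappa\,r_\A(s)\quad{\rm for\ all}\ s\in\Sp\ {\rm with}\ \|s-s^*\|\le\delta .
\]
It is regular at $s^*$ if this holds for some $\kappa$ and $\delta$.
\end{definition}

The following elementary lemma is proved in the Appendix.

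\begin{lemma}\label{lem-equiv}
Let $s^*=(z^*,u_1^*,\dots,u_n^*)\in\Sol\A$.
\begin{description}
\item[(a)] $\A$ is regular at $s^*$ if and only if $\KT$ is metrically subregular at $s^*$.
\item[(b)] If $\A_2,\dots,\A_n\!:\Z\to\Z$ are $L$-Lipschitz, then $\A$ is regular at $s^*$ if and only if
$\F$ is metrically subregular at $z^*$.
\end{description}
In each implication a constant $\kappa$ becomes at most $C(1+\kappa)$, where $C$ depends only on $n$
and, in (b), on $L$.
\end{lemma}

We treat two settings at once. In setting {\bf (F)}, $\Z$ is one fixed finite dimensional space.
In setting {\bf (H)}, $\Z$ ranges over all real Hilbert spaces.

Fix a free ultrafilter $\U$ on $\mathbb N$. The ultraproduct of Hilbert spaces $\Z_j$ is the Hilbert space of
classes $[x_j]$ of bounded sequences $x_j\in\Z_j$, with
$\langle[x_j],[y_j]\rangle=\lim_\U\langle x_j,y_j\rangle$. In setting (F) it is $\Z$ itself, and
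$[x_j]=\lim_\U x_j$. Let $\A^j$ be problems on $\Z_j$ with $\sup_jr_{\A^j}(0)<\infty$. Their \emph{limit}
$\A$ is defined on the ultraproduct by
\[
 \gph\A_i:=\big\{([z_j],[u_j])\ \big|\ (z_j,u_j)\in\gph\A_i^j\ \hbox{is a bounded sequence}\big\}.
\]
Each $\A_i$ is monotone. It is maximal by Minty's theorem, since $\J_{\A^j_i}x_j$ is bounded whenever $x_j$ is.
Choosing almost nearest points of the graphs shows that
\begin{equation}\label{r-limit}
 r_\A([s_j])=\lim\nolimits_\U r_{\A^j}(s_j).
\end{equation}

For $\bar s=(\bar z,\bar u_1,\dots,\bar u_n)\in\Sp$ and $t>0$, the \emph{zoom} of $\A$ at $\bar s$ with scale $t$
is the problem with graphs $t^{-1}(\gph\A_i-(\bar z,\bar u_i))$. A class $\Pc$ of problems is \emph{closed}
if it contains all zooms and all limits of its members. For example, we obtain a closed class by letting each
$\A_i$ range over the maximal monotone operators, or the monotone $L$-Lipschitz maps, or the
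$\vartheta$-cocoercive maps. We may also require $\A_i$ to be a subdifferential, because cyclic monotonicity
passes to limits. From now on $\Pc$ is a closed class.

\medskip

A method is described by a state space $\X$, a linear map $W\!:\Sp\to\X$, a compact metric space $\Theta$ of
internal parameters, and a finite set $\Sigma$ with a probability distribution. Each $\sigma\in\Sigma$ comes with
a list of indices $i_1,\dots,i_m\in\{1,\dots,n\}$ and a \emph{rule} $\Gamma_\sigma$, which is a set of tuples
\begin{equation}\label{tuple}
 \big(\theta,\theta',w,w',(y_a,b_a)_{a=1}^m\big)\in\Theta^2\times\X^2\times(\Z\times\Z)^m .
\end{equation}
A tuple in $\Gamma_\sigma$ is a \emph{$\sigma$-step} for $\A$, from $(\theta,w)$ to $(\theta',w')$, if
$b_a\in\A_{i_a}y_a$ for all $a$. The pairs $(y_a,b_a)$ are its \emph{calls}.

Let $\Sigma^*$ be the set of finite words over $\Sigma$. A \emph{run} is a family
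$(\theta_\tau,w_\tau)_{\tau\in\Sigma^*}$ with a $\sigma$-step from $(\theta_\tau,w_\tau)$ to
$(\theta_{\tau\sigma},w_{\tau\sigma})$ for all $\tau$ and $\sigma$. Its iterates are
$w^k:=w_{\sigma_1\cdots\sigma_k}$, where $\sigma_1,\sigma_2,\dots$ are drawn independently from $\Sigma$. Thus any
choices left open by the rule may depend arbitrarily on the past. We call the method \emph{deterministic} if
$\Sigma$ has one element; a run is then a sequence.

\begin{definition}\label{def-method}
The method is a homogeneous splitting method for $\Pc$ if the following hold.
\begin{description}
\item[(M1)] In setting (F), $\X$ is a Euclidean space and each $\Gamma_\sigma$ is closed. In setting (H),
$\X=\Z^\ell$, the map $W$ is given by a fixed real matrix, and membership in $\Gamma_\sigma$ is a fixed closed
condition on $\theta,\theta'$ and the Gram matrix of the vectors of $\Z$ in \eqref{tuple}.
\item[(M2)] For $t>0$ and $s=(z,u_1,\dots,u_n)\in\Sp$, each $\Gamma_\sigma$ is invariant under
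\[
 w\mapsto tw+Ws,\qquad w'\mapsto tw'+Ws,\qquad (y_a,b_a)\mapsto t(y_a,b_a)+(z,u_{i_a}).
\]
\item[(M3)] If $\A\in\Pc$ and $s\in\Sol\A$, then every step with $w=Ws$ has $w'=Ws$ and calls
$(z,u_{i_a})$. Moreover, $W$ is injective on $\Sol\A$.
\item[(M4)] For all $\A\in\Pc$ and $s\in\Sp$ there is a run with $w^0=Ws$.
\end{description}
\end{definition}

Examples are given in Section \ref{sec4}. We measure a state by its distance to the set of
\emph{solution states} and by its residual,
\[
 d_\A(w):=\dist(w,W(\Sol\A)),\qquad R_\A(w):=\inf_{s\in\Sp}\big\{\|w-Ws\|+r_\A(s)\big\}\le d_\A(w).
\]
By (M2), a zoom together with the map $w\mapsto t^{-1}(w-W\bar s)$ turns runs into runs. It divides
$r_\A$, $d_\A$ and $R_\A$ by $t$. We drop the subscript $\A$ when it is clear.

\begin{definition}\label{def-conv}
The method is convergent if $R_\A(w^k)\to0$ almost surely, for every $\A\in\Pc$ with $\Sol\A\ne\emptyset$ and
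every run.
\end{definition}

This holds if the iterates always converge in norm to a solution state, almost surely. No rate and no uniformity
are required. The first quantitative consequence of the definitions is the following.

\begin{lemma}\label{lem-calm}
For every homogeneous splitting method there is $\Lambda\ge1$ such that, for all $\A\in\Pc$ and $s,s'\in\Sp$,
\begin{description}
\item[(a)] every step satisfies
$\|w'-Ws\|+\sum_a\|(y_a,b_a)-(z,u_{i_a})\|\le\Lambda\big(\|w-Ws\|+r(s)\big)$;
\item[(b)] $\|s-s'\|\le\Lambda\big(\|Ws-Ws'\|+r(s)+r(s')\big)$.
\end{description}
\end{lemma}
\begin{proof}
(a) Otherwise there is a sequence of counterexamples, all with the same $\sigma$, for constants
$\Lambda_j\to\infty$. Zoom the $j$th one at its point $s$, with the left side as the scale. The left side becomes
$1$, while $\|w_j\|+r_{\A^j}(0)\to0$. The limit problem belongs to $\Pc$, and $0$ solves it by \eqref{r-limit}. By
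(M1), the limit of the steps is a step. It has $w=0$, and its left side equals $1$. This contradicts (M3).

\medskip\noindent
(b) Zoom a sequence of counterexamples at $s'$ with scale $\|s-s'\|$. The limit problem has the solution $0$ and a
solution $s$ with $\|s\|=1$ and $Ws=0$. This also contradicts (M3).
\end{proof}

By part (b), the set $W(\Sol\A)$ is closed. By part (a), every step for a solvable problem satisfies
\begin{equation}\label{one-step}
 d(w')\le\Lambda d(w),\qquad\|w'-w\|\le(1+\Lambda)d(w),
\end{equation}
and, by induction, every run satisfies
\begin{equation}\label{growth}
 \|w_\tau-Ws\|\le(2\Lambda)^{|\tau|}\big(\|w^0-Ws\|+r(s)\big)\quad\ \forall s\in\Sp .
\end{equation}
Consider runs $(\theta^j_\tau,w^j_\tau)$ for problems $\A^j\in\Pc$ such that $\|w^j_\emptyset\|+r_{\A^j}(0)$ is
bounded. For each $\tau$ their states and calls are bounded in $j$. By (M1), the states $w_\tau:=[w^j_\tau]$ and the
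parameters $\lim_\U\theta^j_\tau$ form a run for the limit problem $\A$. We call it the \emph{limit run}.
From \eqref{r-limit} we get
\begin{equation}\label{R-limit}
 \lim\nolimits_\U R_{\A^j}(w^j_\tau)\le R_\A(w_\tau).
\end{equation}

\section{Linear convergence of homogeneous splitting methods}\label{sec3}

The first subsection shows that regularity gives linear convergence, and the second proves the converse. The third
finds the order of the rate for convex minimization. The last one lists problems on which regularity is automatic.
All constants may depend on the method and on $\Pc$. In setting (H) they do not depend on the space.

\subsection{Convergence implies linear convergence}

We first prove a uniformity lemma for functions on $\Sigma^*$, with the topology of pointwise convergence. It uses
Kesten's theorem \cite{Kes75}: \emph{if $S_k$ are the partial sums of a real stationary sequence, then
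$\limsup_kS_k/k<0$ almost surely on the event $\{S_k\to-\infty\}$.}

\begin{lemma}\label{lem-uniform}
Let $\Dc$ be a compact set of functions $D\!:\Sigma^*\to[0,\infty)$ with $D(\emptyset)=1$ and
$D(\tau\sigma)\le\Lambda D(\tau)$. Suppose that for every $D\in\Dc$,
\begin{description}
\item[(i)] the function $D^\sigma\!:\tau\mapsto D(\sigma\tau)/D(\sigma)$ belongs to $\Dc$ whenever $\sigma\in\Sigma$
and $D(\sigma)>0$;
\item[(ii)] $D(\sigma_1\cdots\sigma_k)\to0$ almost surely.
\end{description}
Then there are $K\ge1$ and $p\in(0,1]$ with $\E\,D(\sigma_1\cdots\sigma_K)^p<1/2$ for all $D\in\Dc$.
\end{lemma}
\begin{proof}
We may assume $\Dc\neq\emptyset$. We claim that for some $N\ge1$,
\begin{equation}\label{log-neg}
 \E\log D(\sigma_1\cdots\sigma_N)<0\quad{\rm for\ all}\ D\in\Dc .
\end{equation}
Let $\Omega$ be the set of sequences $(D_k,\sigma_{k+1})_{k\ge0}$ in $\Dc\times\Sigma$ such that
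$D_k(\sigma_{k+1}\tau)=D_k(\sigma_{k+1})D_{k+1}(\tau)$ for all $k$ and $\tau$. It is compact, metrizable and invariant
under the shift. The functions $X_k:=\log D_k(\sigma_{k+1})$ map $\Omega$ continuously into $[-\infty,\log\Lambda]$, and
\[
 S_k:=X_0+\cdots+X_{k-1}=\log D_0(\sigma_1\cdots\sigma_k).
\]

Suppose that \eqref{log-neg} fails for every $N$. Given $N$, let $D_0$ be a function for which it fails, and draw
$\sigma_1,\sigma_2,\dots$ independently. Put $D_{k+1}:=D_k^{\sigma_{k+1}}$ if $D_k(\sigma_{k+1})>0$, and $D_{k+1}:=D_k$
otherwise. This defines a law on $\Omega$. Let $P_N$ be the average of its shifts by $0,\dots,N-1$. Then
$\E_{P_N}X_0=N^{-1}\E S_N\ge0$. Under $P_N$, the sequence $(\sigma_k)$ has its original product law and is
independent of $D_0$.

Let $P$ be a weak cluster point of $(P_N)$. It is shift invariant, and it has the same independence property. Since
$X_0$ is upper semicontinuous and bounded above, $\E_PX_0\ge0$. In particular $X_0$ is $P$-integrable. By (ii) and
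Fubini's theorem, $S_k\to-\infty$ almost surely under $P$. By Birkhoff's theorem, $S_k/k$ converges to a random variable
with mean $\E_PX_0$. By Kesten's theorem, this variable is negative almost surely. This contradiction proves
\eqref{log-neg}.

As $p$ decreases to $0$, the quantity $(x^p-1)/p$ decreases to $\log x$. Hence the open sets
$\{D\mid\E D(\sigma_1\cdots\sigma_N)^p<1\}$ increase and cover $\Dc$. By compactness there are $p\in(0,1]$ and $q<1$
with $\E D(\sigma_1\cdots\sigma_N)^p\le q$ on $\Dc$. Conditioning and (i) give
$\E D(\sigma_1\cdots\sigma_{jN})^p\le q^j$. Take $K=jN$ with $q^j<1/2$.
\end{proof}

\begin{theorem}\label{thm-main}
Consider a convergent homogeneous splitting method for a closed class $\Pc$. For every $\kappa>0$ there are $C\ge1$,
$\rho\in(0,1)$ and $p\in(0,1]$ such that the following hold for all $\A\in\Pc$ and all runs.
\begin{description}
\item[(a)] Let $\A$ be $(\kappa,\delta)$-regular at $s^*$, let $\varepsilon\in(0,1)$, and let
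$\|w^0-Ws^*\|\le\varepsilon^{1/p}\delta/C$. Then, with probability at least $1-\varepsilon$, the iterates converge
to a solution state $w^\infty$ and
\begin{equation}\label{rate}
 \|w^k-w^\infty\|\le C\varepsilon^{-1/p}\rho^k\,d(w^0)\quad\ \forall k\ge0 .
\end{equation}
\item[(b)] For any $w^0$, the following holds almost surely. If $w^k\to Ws^*$ in norm and $\A$ is
$(\kappa,\delta)$-regular at $s^*$ for some $\delta$, then $\|w^k-Ws^*\|=O(\rho^k)$.
\end{description}
\end{theorem}

For a deterministic method, \eqref{rate} holds surely with $\varepsilon=1/2$. If $\delta=\infty$, there is no restriction
on $w^0$.

\medskip

\begin{proof}
Put $\kappa':=\max(1,\kappa\|W\|)$. For $h\in\mathbb N$, let $\Dc_h$ be the set of all functions
$\tau\mapsto d(w_\tau)/d(w^0)$ that come from runs, for solvable problems in $\Pc$, with $d(w^0)>0$ and
\begin{equation}\label{tree-eb}
 d(w_\tau)\le\kappa'R(w_\tau)\quad{\rm whenever}\ |\tau|\le h .
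\end{equation}
By \eqref{one-step}, the closures $\overline{\Dc}_h$ form a decreasing sequence of compact sets. We check that their
intersection $\Dc$ satisfies the hypotheses of Lemma \ref{lem-uniform}. The bound $D(\tau\sigma)\le\Lambda D(\tau)$ follows
from \eqref{one-step}. The part of a run below the node $\sigma$ is again a run. So the map $D\mapsto D^\sigma$, which is
defined and continuous where $D(\sigma)>0$, sends $\Dc_{h+1}$ into $\Dc_h$. This gives (i).

For (ii), let $D\in\Dc$ and choose $D_j\in\Dc_j$ with $D_j\to D$. After a zoom, $D_j$ comes from a run $(w^j_\tau)$ for
a problem $\A^j$ with $0\in\Sol\A^j$, $d_{\A^j}(w^j_\emptyset)=1$ and $\|w^j_\emptyset\|\le2$. Let $\A$ be the limit
problem and $(w_\tau)$ the limit run. By \eqref{tree-eb} and \eqref{R-limit},
\[
 D(\tau)=\lim_jd_{\A^j}(w^j_\tau)\le\kappa'R_\A(w_\tau)\quad\ \forall\tau\in\Sigma^* .
\]
Since $\A\in\Pc$ and $0\in\Sol\A$, the convergence of the method gives (ii).

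Let $K$ and $p$ be given by Lemma \ref{lem-uniform}. The set $\{D\mid\E D(\sigma_1\cdots\sigma_K)^p<1/2\}$ is open and
contains $\Dc$. By compactness it contains $\Dc_h$ for some $h$, which we now fix. Define $\rho$ by $\rho^{Kp}=2/3$.

\medskip\noindent
(a) Write $w^*=Ws^*$. We first show that
\begin{equation}\label{state-eb}
 d(w)\le\kappa'R(w)\quad{\rm whenever}\ \|w-w^*\|\le\delta/(2\Lambda).
\end{equation}
In the infimum that defines $R(w)$, it is enough to consider $s$ with $\|w-Ws\|+r(s)\le\|w-w^*\|$. For such $s$,
Lemma \ref{lem-calm}(b) gives $\|s-s^*\|\le2\Lambda\|w-w^*\|\le\delta$. Hence
$d(w)\le\|w-Ws\|+\|W\|\kappa\,r(s)$, and \eqref{state-eb} follows.

Let $B$ be the closed ball of radius $\delta/(2\Lambda^{h+1})$ about $w^*$. If $w^k\in B$, then by Lemma
\ref{lem-calm}(a) the bound \eqref{state-eb} applies to all nodes up to $h$ levels below the current one. By the choice
of $h$,
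\[
 \E\big[d(w^{k+K})^p\mid\sigma_1,\dots,\sigma_k\big]\le\tfrac12d(w^k)^p\quad{\rm on}\ \{w^k\in B\}.
\]
When $d(w^k)=0$, this follows from \eqref{one-step} instead. Let $\nu\le\infty$ be the first index with $w^\nu\notin B$.
Induction gives $\E[d(w^{jK})^p\mathbf 1_{\nu>jK}]\le2^{-j}d(w^0)^p$. For $Y:=\sup_{k<\nu}\rho^{-k}d(w^k)$, we obtain
from \eqref{one-step} that
\[
 \E Y^p\le\sum_{j\ge0}(3/2)^{j+1}\Lambda^{Kp}\,2^{-j}d(w^0)^p=6\Lambda^{Kp}d(w^0)^p .
\]
By Markov's inequality, $Y\le(6/\varepsilon)^{1/p}\Lambda^Kd(w^0)$ with probability at least $1-\varepsilon$. On this
event, \eqref{one-step} yields
\begin{equation}\label{length}
 \sum_{k\le l<\nu}\|w^{l+1}-w^l\|\le C_1\varepsilon^{-1/p}\rho^kd(w^0),\qquad
 C_1:=\frac{(1+\Lambda)6^{1/p}\Lambda^K}{1-\rho}.
\end{equation}
Take $C:=2\Lambda^{h+1}(1+C_1)$. If $\nu$ were finite, \eqref{length} would give
$\|w^\nu-w^*\|\le(1+C_1)\varepsilon^{-1/p}\|w^0-w^*\|$, and so $w^\nu\in B$. Hence $\nu=\infty$. Then the iterates
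converge and \eqref{rate} holds. The limit is a solution state because $d(w^k)\to0$.

\medskip\noindent
(b) Let $G$ be the event that $w^k$ converges with error $O(\rho^k)$. Let $U$ be the union of the open balls of radius
$2^{-1/p}\delta/C$ about $Ws^*$, over all $s^*$ and $\delta$ such that $\A$ is $(\kappa,\delta)$-regular at $s^*$. By
part (a), the conditional probability of $G$ given $\sigma_1,\dots,\sigma_k$ is at least $1/2$ when $w^k\in U$. By
L\'evy's zero-one law it tends to $\mathbf 1_G$ almost surely. So $G$ occurs almost surely on the event that
$w^k\in U$ for all large $k$.
\end{proof}

The proofs in \cite{SP15,BNP15,LFP16} combine an error bound such as \eqref{state-eb} with a Fej\'er inequality. Here the
distance to the solutions may grow over several steps, and the contraction over $K$ steps is deduced from
convergence on the other problems of the class.

\subsection{Necessity of the metric subregularity}

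\begin{theorem}\label{thm-iff}
Consider a convergent homogeneous splitting method for a closed class $\Pc$. Let $\A\in\Pc$ and
$s^*=(z^*,u_1^*,\dots,u_n^*)\in\Sol\A$. The following statements are equivalent.
\begin{description}
\item[(a)] $\KT$ is metrically subregular at $s^*$.
\item[(b)] The method converges linearly, uniformly near $s^*$: the conclusion of Theorem \ref{thm-main}(a) holds for
some $C,p,\delta>0$ and $\rho\in(0,1)$.
\item[(c)] There is $K$ such that every run starting sufficiently near $Ws^*$ satisfies $d(w^K)\le\frac12d(w^0)$ with
positive probability.
\end{description}
If $\A_2,\dots,\A_n$ are Lipschitz maps, they are also equivalent to the metric subregularity of $\F$ at $z^*$.
\end{theorem}
\begin{proof}
Lemma \ref{lem-equiv}(a) and Theorem \ref{thm-main} show that (a) implies (b). Taking $\varepsilon=1/2$ and $K$ large
shows that (b) implies (c). Assume (c), and let $s\in\Sp$ be near $s^*$. By (M4) there is a run with $w^0=Ws$. For some
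word $\tau$ of length $K$ we have $d(w_\tau)\le\frac12d(Ws)$. Together with \eqref{growth}, this gives
\[
 d(Ws)\le2\|w_\tau-Ws\|\le2(2\Lambda)^Kr(s).
\]
By Lemma \ref{lem-calm}(b), $\dist(s,\Sol\A)\le\Lambda(d(Ws)+r(s))$. Hence $\A$ is regular at $s^*$. Lemma
\ref{lem-equiv} now gives (a) and the last assertion.
\end{proof}

Statement (a) does not involve the method. So if one convergent homogeneous method satisfies (b) on a given problem,
then all of them do. Such equivalences were known for particular families, for instance for DRS in terms of its own
residual \cite{AZ25} and for the primal-dual hybrid gradient method on semidefinite programs \cite{Jiang26}.

\begin{remark}
The DRS operator $\mathcal T$ is the resolvent of a maximal monotone operator $\mathcal S_{\gamma,\A,\mathcal B}$. It is
asked in \cite[Section 3.5]{SP15} whether the subregularity of $\mathcal S_{\gamma,\A,\mathcal B}$ is weaker than that of
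$\A+\mathcal B$ when one operator is Lipschitz. The two are equivalent. Indeed, for DRS, statement (c) gives
$d(w)\le2\|w-\mathcal T^Kw\|\le2K\|w-\mathcal Tw\|$, and such a bound gives (c) by the Fej\'er inequality. By
\cite[Lemma 3.3]{SP15}, this bound is equivalent to the subregularity of $\mathcal S_{\gamma,\A,\mathcal B}$.
\end{remark}

\subsection{The order of the rate for convex minimization}

Call a closed class \emph{composite convex} if its members have the form $\A_i=\partial f_i$ as in \eqref{convex}, with a
common Lipschitz constant $L$ for $\nabla f_2,\dots,\nabla f_n$. For such a problem put
\[
 s(z):=\Big(z,-\sum_{i\ge2}\nabla f_i(z),\nabla f_2(z),\dots,\nabla f_n(z)\Big),\qquad e(z):=Ws(z).
\]
The map $e$ is Lipschitz, the solution states are the images under $e$ of the minimizers of $\Phi$, and
$r(s(z))\le\|v\|$ for $v\in\partial\Phi(z)$.

A \emph{certificate} for a state $w$ is any pair $(z,v)\in\gph\partial\Phi$. Its \emph{size} is
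$\eta:=(\|v\|^2+\|w-e(z)\|^2)^{1/2}$ and its \emph{value} is $\Phi(z)+\eta^2$.

\begin{definition}
A deterministic method is minimizing if, for every problem in $\Pc$ (solvable or not) and every run, the iterates $w^k$
have certificates whose values tend to $\inf\Phi\in[-\infty,\infty)$.
\end{definition}

When $\inf\Phi$ is finite, this says that the objective values tend to $\inf\Phi$ and the sizes tend to zero. When
$\inf\Phi=-\infty$, it suffices that the objective values tend to $-\infty$ and the sizes stay bounded. A minimizing
method is convergent, since $R(w)\le\sqrt2\,\eta$. The next lemma shows that this qualitative property forces a
sufficient decrease inequality.

\begin{lemma}\label{lem-descent}
For a minimizing homogeneous method on a composite convex class, there is $K$ with the following property. For every run
and every certificate $(z,v)$ for $w^0$, of size $\eta$, some $w^k$ with $1\le k\le K$ has a certificate of value at most
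$\Phi(z)+\eta^2/2$.
\end{lemma}
\begin{proof}
If $\eta=0$, the iterates are constant by (M3) and there is nothing to prove. Suppose that for each $j$ there is a
counterexample with $K=j$, and zoom it at $s(z)$ with scale $\eta$. The linear terms that the zoom adds to the $f_i$ sum to
zero. So we may take the new objective to be $\Phi^j=\eta^{-2}(\Phi(z+\eta\,\cdot)-\Phi(z))$, with $f^j_i(0)=0$ for all
$i$. The certificate becomes $(0,v_j)$ with $\|v_j\|^2+\|w^0_j\|^2=1$. Every certificate for $w_j^k$, $1\le k\le j$, has
value greater than $1/2$.

The limit problem belongs to $\Pc$, so it is given by functions $f_i$, which we normalize by $f_i(0)=0$. We claim that
\begin{equation}\label{values}
 \lim\nolimits_\U f^j_i(z_j)=f_i([z_j])\quad\hbox{for every bounded sequence}\ (z_j,u_j)\in\gph\partial f^j_i .
\end{equation}
Indeed, if $u\in\partial f(z)$, then $f(z)+\frac12\|u\|^2$ is the value at $z+u$ of the Moreau envelope of $f$, whose
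gradient is the nonexpansive map $\I-\J_{\partial f}$. A difference of two such values is the integral of this gradient
along a segment. The integrands for $f^j_i$ are uniformly Lipschitz and converge pointwise along $\U$ to the integrand for
$f_i$, so the integrals converge as well. Comparing with $z=0$, where the $f^j_i$ have bounded subgradients, proves
\eqref{values}.

Since $\inf\Phi\le\Phi(0)=0$ for the limit problem, some iterate $w^k$ of the limit run, $k\ge1$, has a certificate
$(z',v')$ of value less than $1/2$. Represent the point $(z',v'-\sum_{i\ge2}\nabla f_i(z'))$ of $\gph\partial f_1$ by points
$(z_j,u_j)\in\gph\partial f_1^j$. Then $(z_j,u_j+\sum_{i\ge2}\nabla f^j_i(z_j))$ is a certificate for $w^k_j$. By
\eqref{values}, its value is less than $1/2$ for infinitely many $j$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm-convex}
For a minimizing homogeneous method on a composite convex class, there is $C\geq 1$ such that the following hold for all
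$\kappa\ge1$, all solvable problems in the class and all runs.
\begin{description}
\item[(a)] If $\dist(z,\F^{-1}(0))\le\kappa\dist(0,\F z)$ for all $z$, then the iterates converge to a solution state
$w^\infty$, and
\[
 \|w^k-w^\infty\|\le C\kappa\exp\Big(-\frac{k}{C\kappa}\Big)d(w^0)\quad\ \forall k\ge0 .
\]
\item[(b)] If $w^k\to e(z^*)$ in norm, where $z^*$ is a minimizer at which $\F$ is metrically subregular with constant
$\kappa$, then $\limsup_k\|w^k-e(z^*)\|^{1/k}\le\exp(-1/(C\kappa))$.
\end{description}
\end{theorem}
\begin{proof}
Choose a minimizer $z_0$ with $\|w^0-e(z_0)\|\le2d(w^0)$, and start from the certificate $(z_0,0)$. Applying Lemma
\ref{lem-descent} repeatedly gives indices $0=k_0<k_1<\cdots$ with $k_{j+1}-k_j\le K$, and certificates $(z_j,v_j)$ for
$w^{k_j}$ of sizes $\eta_j$. The numbers $V_j:=\Phi(z_j)+\eta_j^2-\min\Phi$ satisfy
\begin{equation}\label{decrease}
 \eta_j^2\le V_j,\qquad V_{j+1}\le V_j-\eta_j^2/2,\qquad V_0\le4d(w^0)^2 .
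\end{equation}
By \eqref{growth} with $s=s(z_j)$, there is a constant $C_2$ such that
\begin{equation}\label{block}
 \|w^k-w^{k_j}\|\le C_2\eta_j\quad{\rm for}\ k_j\le k\le k_{j+1}.
\end{equation}

\noindent
(a) By convexity, $\Phi(z_j)-\min\Phi\le\|v_j\|\dist(z_j,\F^{-1}(0))\le\kappa\eta_j^2$. Hence $V_j\le2\kappa\eta_j^2$, and
\eqref{decrease} gives
\begin{equation}\label{contract}
 V_{j+1}\le\Big(1-\frac1{4\kappa}\Big)V_j .
\end{equation}
It follows that $\eta_j\le2\exp(-j/(8\kappa))d(w^0)$, and so
$\sum_{l\ge j}\eta_l\le18\kappa\exp(-j/(8\kappa))d(w^0)$. If $k_j\le k\le k_{j+1}$, then $j\ge k/K-1$. With \eqref{block},
this gives convergence and the stated bound. The limit is a solution state, because $\|w^{k_j}-e(z_j)\|\to0$ and
$\dist(z_j,\F^{-1}(0))\to0$.

\medskip\noindent
(b) By \eqref{decrease}, $\eta_j\to0$. Thus $e(z_j)\to e(z^*)$ and $r(s(z_j))\to0$, and Lemma \ref{lem-calm}(b) gives
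$z_j\to z^*$. Therefore \eqref{contract} holds for all large $j$, and we conclude as in (a).
\end{proof}

For FBS, a rate of this order is known \cite{DL18}. The abstract schemes of \cite{LT93,ABS13} take sufficient decrease as
a hypothesis, whereas Lemma \ref{lem-descent} derives it. The next theorem shows that no method in our class has a better
order. It is a nonlinear counterpart of a lower bound of Arjevani and Shamir \cite{AS16} for stationary linear methods.

\begin{theorem}\label{thm-lower}
Consider a deterministic convergent homogeneous method for a closed class that contains $(t\I,0,\dots,0)$, on some space
$\Z\neq\{0\}$, for all small $t\ge0$. There is $C$ such that, for all large $\kappa$, the problem
$(\kappa^{-1}\I,0,\dots,0)$ has a run with $\liminf_kd(w^k)^{1/k}\ge1-C/\kappa$.
\end{theorem}
\begin{proof}
For these problems $e(z)=W(z,0,\dots,0)$ is linear. Lemma \ref{lem-calm}(b), applied to the zero problem, gives
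$\|z\|\le\Lambda\|e(z)\|$. So we can write $w^k=e(z^k)+x^k$ uniquely with $x^k\perp\ran e$. Since
$r(z,0,\dots,0)\le\|z\|/\kappa$, Lemma \ref{lem-calm}(a) gives a constant $C_3\ge1$ with
\begin{equation}\label{slow-step}
 \|x^{k+1}\|+\|z^{k+1}-z^k\|\le C_3\big(\|x^k\|+\|z^k\|/\kappa\big).
\end{equation}

We claim that there is an integer $K\ge1$ with the following property: if $\kappa\ge K$ and $\|x^k\|>K\|z^k\|/\kappa$, then
$\|x^{k+l}\|\le\|x^k\|/2$ for some $1\le l\le K$. Otherwise, take a counterexample for each $K$ and zoom it at
$(z^k,0,\dots,0)$ with scale $\|x^k\|$. The first operator becomes $z\mapsto z/\kappa+z^k/(\kappa\|x^k\|)$, so the limit is
the zero problem. The limit run stays at distance at least $1/2$ from $\ran e$. But for the zero problem
$r(s)=\sum_i\|u_i\|$, and so $\dist(w,\ran e)\le\max(1,\|W\|)R(w)$. This contradicts the convergence of the method.

Now start a run at $w^0=e(z^0)$ with $z^0\ne0$. Put $q_k:=\kappa\|x^k\|/\|z^k\|$, $Q:=(4C_3)^{K+1}K$ and $C:=C_3(Q+1)$.
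Let $\kappa\ge K$ be so large that $1-C/\kappa\ge2^{-1/K}$. Whenever $q_k\le Q$, \eqref{slow-step} gives
\begin{equation}\label{slow-ratio}
 \|z^{k+1}\|\ge(1-C/\kappa)\|z^k\|\quad{\rm and}\quad q_{k+1}\le4C_3\max(q_k,1).
\end{equation}
Call $k$ good if $q_k\le4C_3K$. The index $0$ is good. If $k$ is good, then $q_k,\dots,q_{k+K}\le Q$, and one of
$k+1,\dots,k+K$ is good. Indeed, if $q_k\le K$, then $k+1$ is good. If $q_k>K$, the claim and \eqref{slow-ratio} give
$q_{k+l}\le q_k$. Hence $q_k\le Q$ for all $k$. The only solution state is $0$, so
$d(w^k)\ge\|z^k\|/\Lambda\ge(1-C/\kappa)^k\|z^0\|/\Lambda$.
\end{proof}

\subsection{Sufficient conditions for linear convergence}

\begin{proposition}\label{prop-suff}
In setting (F), consider a homogeneous method whose iterates converge almost surely to a solution state on every solvable
problem of $\Pc$. Then they converge R-linearly, almost surely, on a solvable problem $\A\in\Pc$ in each of these cases:
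\begin{description}
\item[(C1)] each $\gph\A_i$ is a finite union of polyhedra;
\item[(C2)] $\A_2,\dots,\A_n$ are Lipschitz maps and $\F$ is metrically subregular at each of its zeros.
\end{description}
Moreover, if $\A_2,\dots,\A_n$ are Lipschitz maps, then $(\A_1-b,\A_2,\dots,\A_n)$ satisfies (C2) for Lebesgue almost every
$b\in\ran\F$.
\end{proposition}
\begin{proof}
In case (C1) the operator $\KT$ is polyhedral, and polyhedral operators are metrically subregular at their zeros
\cite{Rob81}. So in both cases Lemma \ref{lem-equiv} shows that $\A$ is regular at every solution. Apply Theorem
\ref{thm-main}(b) for $\kappa=1,2,\dots$

For the last assertion, $\F^{-1}$ is maximal monotone, so by Mignot's theorem \cite{Mig76} it is differentiable at almost
every point $b$ of its domain. At such a point $\F^{-1}(b)=\{z^*\}$, and $\|z-z^*\|=O(\|b'-b\|)$ for $z\in\F^{-1}(b')$ and $b'$
near $b$. Hence $\F-b$ is metrically subregular at $z^*$.
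\end{proof}

\section{Toy examples}\label{sec4}

We first check Definition \ref{def-method} for some known methods.

\medskip\noindent
{\bf Linear rules.} Suppose that a method makes its calls in order, that $y_a+\gamma_ab_a$ is a linear function of $w$ and the
earlier calls, and that $w'$ is a linear function of $w$ and all the calls. In setting (H) the coefficients are scalars. A call
with $\gamma_a>0$ is a resolvent step. A call with $\gamma_a=0$ is a forward step, and is used only for single-valued
operators. Suppose that these equations hold for $w=w'=Ws$ and $(y_a,b_a)=(z,u_{i_a})$, for all $s\in\Sp$. Then the rule is a
linear subspace, and (M1), (M2) and (M4) hold. Each step is determined by $w$, which gives (M3) if every operator is called. The
coefficients may also be chosen freely from a compact family of such rules with a common $W$.

For instance, Davis--Yin splitting \cite{DY17}, with $\A_2$ being $\vartheta$-cocoercive, is
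\[
 y_1+\gamma b_1=w,\quad y_2=y_1,\quad y_3+\gamma b_3=2y_1-w-\gamma b_2,\quad w'=w+\lambda(y_3-y_1),
\]
with $Ws=z+\gamma u_1$. Taking $s=(y_1,b_1,b_2,-b_1-b_2)$ shows that $R(w)\le(1+\gamma^{-1})\|y_3-y_1\|$. So the method is
convergent in setting (H) if $\gamma<2\vartheta$ and $\lambda$ ranges over a compact subset of $(0,2-\gamma/(2\vartheta))$. Its
special cases are the four methods of \cite{SP15}. Tseng's method \cite{Tse00}, which calls one operator twice, is a linear
rule with $Ws=z$. Inertial terms are included by storing earlier iterates in $w$.

\medskip\noindent
{\bf Random and inexact rules.} In setting (F), updating only a random set $\sigma$ of the coordinates of $w$ turns a linear rule
into a randomized homogeneous method. It is convergent if the original iteration is averaged and each coordinate is chosen with
positive probability \cite{CP15}. The hybrid proximal extragradient method \cite{SS99} has $n=1$, $Ws=z$ and the multivalued rule
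\[
 \|y+\gamma b-w\|\le\alpha\|y-w\|,\qquad w'=w-\gamma b,
\]
where $0\le\alpha<1$. It satisfies (M3): if $w=0$ and $\langle y,b\rangle\ge0$, then $\|y\|^2+\gamma^2\|b\|^2\le\alpha^2\|y\|^2$.

\medskip\noindent
{\bf A minimizing method.} Consider FBS for $f_1+f_2$ with a fixed step $\gamma\le1/L$, so that $e(z)=z$. The standard estimate
\cite{BT09} gives $\Phi(w^k)\le\Phi(y)+\|w^0-y\|^2/(2\gamma k)$ for every $y$. Also
$\dist(0,\partial\Phi(w^k))\le2\gamma^{-1}\|w^k-w^{k-1}\|$. These step lengths are nonincreasing, and they are square summable if
$\inf\Phi>-\infty$. Hence FBS is minimizing.

\medskip

We next show that Theorem \ref{thm-convex} has no analogue for all convergent methods on monotone inclusions.

\begin{proposition}\label{prop-slow}
Let $g\!:[1,\infty)\to(0,1)$ be nonincreasing. In setting (H) with $n=1$, there is a deterministic convergent homogeneous method for
all maximal monotone operators with the following property. For each $\kappa\ge1$ there is a linear problem on $\mathbb R^2$ with
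$\|z\|=\kappa\|\F z\|$ for all $z$, on which $\|w^k\|\ge(1-g(\kappa))^k\|w^0\|$.
\end{proposition}
\begin{proof}
For $t\in[0,2]$ put $\varphi(t):=\frac14\int_0^tg(2/x)\,dx$. This function is continuous and increasing, and
$0<\varphi(t)\le\frac12g(2/t)$ for $t>0$. Take $Ws=z$ and the rule
\[
 y_1+b_1=w,\quad y_2+b_2=y_1-b_1,\quad\|b_2\|\le\|b_1\|,\quad w'=w-2(1-\varphi(t))b_1,
\]
where $t:=\|b_1-b_2\|/\|b_1\|$, and $w'=w$ if $b_1=0$. The map $N:=2\J_\F-\I$ is nonexpansive, and $2b_1=w-Nw$ and
$2b_2=Nw-N^2w$. So the inequality in the rule always holds, and (M1)--(M4) are satisfied.

We have $w'=\varphi(t)w+(1-\varphi(t))Nw$, which is a Krasnosel'ski\u{\i}--Mann step. On a solvable problem, therefore, $w^k$ is
bounded, $\|b_1^k\|$ decreases to some $\beta\ge0$, and $\sum_k\varphi(t_k)\|b_1^k\|^2<\infty$. Suppose $\beta>0$. Then $t_k\to0$, so
$b_1^k-b_2^k\to0$ and $w^{k+1}-Nw^k\to0$. The latter gives $b_1^{k+1}-b_2^k\to0$. It follows that $\|w^{k+l}-w^k\|\to2l\beta$ for
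every $l$, which contradicts boundedness. Hence $R(w^k)\le2\|b^k_1\|\to0$.

Finally, let $\F$ be $\kappa^{-1}$ times the rotation by a right angle. Then $N$ is a rotation and
$t=2/\sqrt{1+\kappa^2}\le2/\kappa$. So $\|w'\|\ge(1-2\varphi(t))\|w\|\ge(1-g(\kappa))\|w\|$.
\end{proof}

Three more examples show the role of the hypotheses.
\begin{description}
\item[(a)] The generalized PPA $w^{k+1}=w^k-\lambda_k(w^k-\J_\F w^k)$ with $\lambda_k=\min(1,\|w^k-\J_\F w^k\|)$ is convergent and
has a closed rule, but it violates (M2). For $\F=\I$ on $\mathbb R$ and small $w>0$ it reads $w'=w-w^2/4$, which is sublinear.
\item[(b)] With $\lambda_k=1/(k+1)$, the same iteration is convergent and scale invariant, and it is again sublinear for $\F=\I$. Its
parameter set is not compact, and the closure adds the value $\lambda=0$, for which it does not converge.
\item[(c)] Let $\A_1z=\A_2z=z^{1/3}$ on $\mathbb R$. Then $\F$ is metrically subregular at $0$. For $s=(0,t,-t)$, however,
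$r(s)\le2|t|^3$ and $\dist(s,\Sol\A)=\sqrt2|t|$. By Theorem \ref{thm-iff}, no convergent homogeneous method converges linearly,
uniformly near this solution. So the Lipschitz assumption of \cite{SP15} cannot be removed by passing to another such method.
\end{description}

\section{Conclusion}

For homogeneous splitting methods on a closed class of problems, a convergence theorem already contains a linear convergence theorem.
The problems on which the convergence is locally uniformly linear are those with a metrically subregular Kuhn--Tucker operator,
whichever method is used. For composite convex minimization, every minimizing deterministic homogeneous method has the worst-case rate
$1-\Theta(1/\kappa)$. We do not know whether convergence on the solvable convex problems alone is enough for the upper bound in this
last statement, or whether that bound extends to randomized methods.

\bigskip\noindent
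{\bf\large Appendix}

\medskip\noindent
{\bf Proof of Lemma \ref{lem-equiv}:} Below, $C$ denotes constants that depend only on $n$ and, in (b), on $L$. Given $s\in\Sp$,
choose $(z_i,u_i')\in\gph\A_i$ with
\[
 \sum_i\|(z_i,u_i')-(z,u_i)\|\le2r(s).
\]
Note that $r(s)\le C\|s-s^*\|$.

\medskip\noindent
(a) If $v\in\KT s$, then $(z,u_1+v_1)\in\gph\A_1$ and $(z+v_i,u_i)\in\gph\A_i$ for $i\ge2$. Hence
$r(s)\le\sqrt n\dist(0,\KT s)$, and regularity implies subregularity. Conversely, put
$s':=(z_1,-\sum_{i\ge2}u_i',u_2',\dots,u_n')$. Then $\|s'-s\|\le Cr(s)$, and the vector
$(\sum_iu_i',z_2-z_1,\dots,z_n-z_1)\in\KT s'$ has norm at most $Cr(s)$. For $s$ near $s^*$, the subregularity inequality applies at
$s'$ and gives $\dist(s,\Sol\A)\le C(1+\kappa)r(s)$.

\medskip\noindent
(b) Put $s(z):=(z,-\sum_{i\ge2}\A_iz,\A_2z,\dots,\A_nz)$. This map is $C$-Lipschitz and $\Sol\A=s(\F^{-1}(0))$. We have
$r(s(z))\le\dist(0,\F z)$ and $\dist(z,\F^{-1}(0))\le\dist(s(z),\Sol\A)$. So regularity implies the subregularity of $\F$.
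Conversely, for $s\in\Sp$ the Lipschitz property gives $\|u_i-\A_iz_1\|\le Cr(s)$ for $i\ge2$. Hence $\|s-s(z_1)\|\le Cr(s)$, and the
vector $u_1'+\sum_{i\ge2}\A_iz_1\in\F z_1$ has norm at most $Cr(s)$. For $s$ near $s^*$ we obtain
\[
 \dist(s,\Sol\A)\le Cr(s)+C\dist(z_1,\F^{-1}(0))\le C(1+\kappa)r(s).
\]
\hfill$\Box$

\end{document}
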